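# A Short Analysis of Learning-Augmented Online Bipartite Matching in the Random Arrival Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online bipartite matching with $n$ vertices on each side, random arrival order, and untrusted predictions of the neighborhoods of the online vertices. Burathep, Erlebach and Moses (SOFSEM 2026) proved that their algorithm Test-and-Match+ is $(1-o(1))$-consistent, $(\beta-o(1))$-robust and smooth whenever the predicted matching has linear size. Here $\beta$ is the competitive ratio of a baseline algorithm without predictions. Their proof combines a concentration analysis of the sampling phase with an imported theorem on minimax estimation of the $L_1$-distance.

We prove the full result without either. One inequality, obtained by linearity of expectation, replaces the concentration analysis. In place of the imported theorem, we give an elementary estimator that turns Poisson counts exactly into absolute values of Gaussians. The only tail bounds used are those of Markov and Chebyshev.

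## 1 Introduction

In online bipartite matching, the vertices on one side of a graph are revealed one at a time, and each must be matched or discarded on arrival. If the order is uniformly random, an algorithm can use the first few arrivals to check a prediction of the whole input. Choo et al. [3] built an algorithm on this idea. It follows the prediction on a short prefix, estimates the prediction error, and falls back on a $\beta$-competitive baseline if the estimate is large. Burathep, Erlebach and Moses [2] extended the approach to instances with any optimal matching size, assuming only that the predicted matching has size at least $\alpha n$ for a constant $\alpha>0$.

We give a simpler proof of the main theorem of [2], for the same algorithm and parameters. Two things have to be shown: that a prefix of length $o(n)$ costs little, and that it suffices to estimate the error. The first follows from an expectation bound that holds for every rule of deciding whether to fall back. The second is taken from Jiao, Han and Weissman [4] in both earlier papers. We prove it directly, with one bias calculation and one variance calculation.

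Section 1.1 fixes notation, Section 1.2 discusses related work, and Section 1.3 compares the two proofs. Section 2 states the algorithm and the theorem. The two ingredients are proved in Sections 2.1 and 2.2 and combined in Section 2.3. Section 3 concludes.

### 1.1 Preliminaries

The input is a bipartite graph $G=(U\cup V,E)$ with $|U|=|V|=n$ and maximum matching size $n^*$. The online vertices $V$ arrive in uniformly random order. We write $\mathrm{ALG}$ for the number of matches an algorithm makes. Its competitive ratio on an instance is at least $\gamma$ if $\mathbb E[\mathrm{ALG}]\ge\gamma n^*$. Baseline is any algorithm that has competitive ratio at least $\beta\in(0,1)$ on all bipartite graphs in this model.

The *type* of an online vertex is its neighborhood, and $c^*(t)$ counts the vertices of type $t$. The prediction consists of nonnegative integer counts $\hat c(t)$ that sum to $n$. These define a graph $\hat G$, in which we fix a maximum matching $\hat M$, of size $\hat n$. Put $p_t=c^*(t)/n$ and $q_t=\hat c(t)/n$, and let $\hat T=\{t:q_t>0\}$. With $z_+=\max\{z,0\}$, the *prediction error* is

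$$
L=L_1(p,q)=\sum_t|p_t-q_t|=2\sum_t(p_t-q_t)_+=2\sum_{t\in\hat T}(q_t-p_t)_+ . \tag{1}
$$

The last two equalities hold because $p$ and $q$ have the same total mass.

Throughout, $Z$ is a standard Gaussian variable and $\varphi$ is its density. Asymptotic statements refer to $n\to\infty$ and are uniform over instances.

### 1.2 Related Work

#### 1.2.1 Online Matching with and without Predictions

Mahdian and Yan [8] showed that the Ranking algorithm of Karp, Vazirani and Vazirani [6] is $0.696$-competitive under random arrivals. Peng and Tang [9] obtain $0.698$ when the number of arrivals is known. Either algorithm can serve as Baseline, since the value of $\beta$ plays no role in the proof.

The closest works are [2] and [3]. Beyhaghi, He and Musco [1] study edge-weighted matching with predicted weights, switching to a baseline at the first large error. Their model and guarantees differ from ours, but they too account for a prefix and a residual instance in expectation.

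#### 1.2.2 Estimating the $L_1$-Distance

Valiant and Valiant [10] showed that $O(n/\log n)$ samples suffice to estimate the $L_1$-distance on a domain of size $n$ to constant accuracy. Jiao et al. [4] determined the minimax rates. The principle behind such results is to approximate the target by a function that can be estimated without bias.

We use an older form of this principle, due to Lepski, Nemirovski and Spokoiny [7] for Gaussian noise: approximate by a trigonometric polynomial and rescale each frequency. To reach the Gaussian setting, we use the classical representation of the noncentral chi-square distribution as a Poisson mixture [5, Chapter 29]. Both ingredients are known, although we have not seen them combined for this purpose. We prove what we need of each.

### 1.3 Comparison with the Proof of Burathep et al.

#### 1.3.1 The Cost of Sampling

The central lemma of [2], Lemma 5, shows that with high probability the prefix contains few optimally matched vertices. Its proof distinguishes whether $n^*$ is above or below $\sqrt{\log(n+1)}/\log\log\log n$, using a Chernoff bound in one case and Bernoulli's inequality in the other.

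A high-probability statement is natural here, because the decision to fall back depends on the prefix. We avoid it by charging for the prefix whichever decision is made, so that only the mean loss matters. The resulting inequality also covers the errors near the threshold, where the test may go either way. Markov's inequality replaces the Poisson tail calculation of [2, Lemma 9].

We retain, and prove again inside Lemma 2, the elementary counts of [2, Lemmas 3 and 4] and the count of surviving edges from [3, Lemma 4.3] and [2, Corollary 6].

#### 1.3.2 The Estimator

The estimator of [4] uses half of its sample to assign each domain element to one of three regimes. In the middle regime it applies a best polynomial approximation of logarithmic degree, on an interval that depends on $q_t$. Its analysis must control misclassification as well as the bias and variance of these polynomials.

Our estimator uses a single cosine polynomial, independent of $n$, and one formula for all predicted types. It does not recover the optimal dependence on the accuracy $\varepsilon$, which is a constant in the theorem. A reader willing to import the estimator, as [2] does, can skip Section 2.2.

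## 2 Learning-Augmented Algorithm and Analysis

Fix constants $\alpha\in(0,1]$ and $\varepsilon\in(0,\alpha\frac{1-\beta}{1+\beta}]$. The parameters of [2] are

$$
\delta'=\frac1{\log\log\log n},\qquad
s=\Theta\!\left(\frac{(n+1)\log(1/\delta')}{\varepsilon^2\log(n+1)}\right),\qquad
K=s\left(1+\sqrt{\log(n+1)}\right),\qquad
\tau=\frac{2\hat n}{n}\cdot\frac{1-\beta}{1+\beta}.
$$

Thus $\delta'$, $s/n$ and $s/K$ are all $o(1)$, and $n/s=o(\log n)$.

An *estimator* receives $q$ and $k=s_1+s_2$ independent samples from $p$, where $s_1,s_2\sim\mathrm{Poisson}(s/2)$ are independent. In particular, $k\sim\mathrm{Poisson}(s)$. We call the estimator *valid* if, on every instance, its output $\hat L$ satisfies

$$
\Pr\big[\,|\hat L-L|>\varepsilon\,\big]\le\delta'. \tag{2}
$$

This is the specification of the subroutine called in [2].

The subroutine Mimic handles an arrival of type $t$ as follows. If $\hat M$ has an unused edge whose online endpoint has type $t$, it uses such an edge for the arrival. Otherwise it leaves the arrival unmatched.

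> **Algorithm Test-and-Match+ [2]**
>
> 1. Draw $k=s_1+s_2$. If $\hat n<\alpha n$ or $k>K$, run Baseline on the entire input and stop.
> 2. Take $k$ samples, each as follows. Suppose that $i$ vertices have arrived so far. With probability $i/n$, sample one of them uniformly. Otherwise, sample the next arrival and process it with Mimic.
> 3. Compute $\hat L$ from the sampled types with a valid estimator.
> 4. If $\hat L\le\tau-\varepsilon$, keep Mimic to the end. Otherwise, run Baseline on the remaining arrivals and the unmatched offline vertices.

In step 2, each vertex of $V$ is the next sample with probability $1/n$ given the past, whether or not it has already arrived. The sampled types are therefore independent with distribution $p$. Step 1 only cancels some runs of the estimator, so the probability that the algorithm computes an estimate with error above $\varepsilon$ is at most $\delta'$.

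**Theorem 1** (Burathep et al. [2, Theorem 2])**.** *On every instance with $\hat n\ge\alpha n$, Test-and-Match+ has competitive ratio at least $\beta-o(1)$. If in addition $L\le\tau-2\varepsilon$, its competitive ratio is also at least*

$$
1-\frac{2L}{2\alpha+L}-o(1).
$$

We prove this for every valid estimator, which includes the one chosen in [2]. We also prove that a valid estimator exists for all large $n$.

### 2.1 Bound on the Number of Matches

Let $d=nL/2$ and $\rho=(\hat n-d)_+/(\hat n+d)$.

**Lemma 2.** *Let $\theta$ be the probability that the algorithm keeps Mimic to the end. Then*

$$
\mathbb E[\mathrm{ALG}]\ \ge\ \Big(\theta\rho+(1-\theta)\beta-\frac sn\Big)\,n^* .
$$

*Proof.* When run on the entire input, Mimic leaves at most $(\hat c(t)-c^*(t))_+$ edges of $\hat M$ of type $t$ unused. By (1), it makes at least $\hat n-d$ matches, in every arrival order. Also by (1), deleting $d$ online vertices from $G$ leaves a copy of a subgraph of $\hat G$, so $n^*\le\hat n+d$. Hence $\mathrm{ALG}\ge\rho n^*$ whenever Mimic is kept.

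Fix a maximum matching $M^*$ of $G$. Let $H$ be the history up to the algorithm's final choice between Mimic and Baseline, made in step 1 or step 4. Let $D$ count the edges of $M^*$ whose online endpoint has arrived by then. Every such endpoint was sampled, and each of the at most $k$ samples is uniform on $V$. Therefore

$$
\mathbb E[D]\le \mathbb E[k]\cdot\frac{n^*}{n}=\frac sn\,n^*.
$$

Suppose that Baseline is chosen after $j$ matches have been made. At least $n^*-D-j$ edges of $M^*$ join a future arrival to an unmatched offline vertex. Given $H$, the future arrivals are in uniformly random order, so

$$
\mathbb E[\mathrm{ALG}\mid H]\ \ge\ j+\beta(n^*-D-j)\ \ge\ \beta n^*-D .
$$

Thus $\mathbb E[\mathrm{ALG}+D\mid H]$ is at least $\rho n^*$ if Mimic is kept, and at least $\beta n^*$ otherwise. Averaging over $H$ and subtracting $\mathbb E[D]$ proves the lemma. ∎

### 2.2 Estimating the Prediction Error

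We first convert a Poisson count into a Gaussian observation, up to sign. This is the classical mixture identity mentioned in Section 1.2.2.

**Lemma 3.** *Let $X\sim\mathrm{Poisson}(\lambda)$ with $\lambda\ge0$. Given $X$, let $R$ be the length of a standard Gaussian vector in dimension $2X+1$. Then $R$ is distributed as $|\sqrt{2\lambda}+Z|$.*

*Proof.* Given $X=m$, the density of $R$ at $r>0$ is $2\varphi(r)r^{2m}/\mathbb E[Z^{2m}]$, where $\mathbb E[Z^{2m}]=(2m)!/(2^m m!)$. With $\mu=\sqrt{2\lambda}$, the unconditional density is therefore

$$
2\varphi(r)\,e^{-\lambda}\sum_{m\ge0}\frac{(2\lambda r^2)^m}{(2m)!}
=2\varphi(r)\,e^{-\mu^2/2}\cosh(\mu r)
=\varphi(r-\mu)+\varphi(r+\mu).
$$

This is the density of $|\mu+Z|$. ∎

Gaussian noise acts on a cosine by a known factor. Taking real parts in $\mathbb E[e^{i\omega(x+\sigma Z)}]=e^{i\omega x-\omega^2\sigma^2/2}$ gives

$$
\mathbb E\big[\cos(\omega(x+\sigma Z))\big]=e^{-\omega^2\sigma^2/2}\cos(\omega x). \tag{3}
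$$

We will approximate $L$ by cosines and divide this factor out.

**Lemma 4.** *If $\varepsilon>0$ is constant and $n/s=o(\log n)$, there is an estimator with $\Pr[|\hat L-L|>\varepsilon]\le n^{-1+o(1)}$. In particular, it is valid for all large $n$.*

*Proof.* All sums over $t$ range over $\hat T$. Put $x_t=\sqrt{p_t/q_t}$ and $f(x)=2(1-x^2)_+$. By (1),

$$
L=\sum_t q_t f(x_t).
$$

Let $\eta=\varepsilon/4$ and $B=\sqrt{2/\eta}$. By the Weierstrass approximation theorem, there is a finite sum $F(x)=\sum_j a_j\cos(\omega_jx)$, with $\omega_j=j\pi/B\ge 0$, that is within $\eta$ of $f$ on $[0,B]$. It depends only on $\varepsilon$. Since $F$ is even and $2B$-periodic and $0\le f\le 2$, we have $|F-f|\le2+\eta$ everywhere. As $\eta x^2\ge2$ for $x\ge B$, it follows that

$$
|F(x)-f(x)|\le\eta\,(1+x^2)\qquad\text{for all }x\ge0. \tag{4}
$$

*The estimator.* Let $X_t$ be the number of samples of type $t$. Because the sample size is $\mathrm{Poisson}(s)$, the $X_t$ are independent and $X_t\sim\mathrm{Poisson}(sp_t)$. Generate $R_t$ from $X_t$ as in Lemma 3, independently for each $t$, and set

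$$
\sigma_t=\frac1{\sqrt{2sq_t}},\qquad
F_t(y)=\sum_j a_j\,e^{\omega_j^2\sigma_t^2/2}\cos(\omega_jy),\qquad
\hat L=\sum_t q_t\,F_t(\sigma_tR_t).
$$

Since $F_t$ is even and $\sigma_t\sqrt{2sp_t}=x_t$, Lemma 3 shows that $F_t(\sigma_tR_t)$ is distributed as $F_t(x_t+\sigma_tZ)$.

*Bias.* By (3), this variable has mean $F(x_t)$. Hence (4) gives

$$
\big|\mathbb E[\hat L]-L\big|\le\eta\sum_t q_t(1+x_t^2)=\eta\sum_t(q_t+p_t)\le\frac\varepsilon2 .
$$

*Variance.* Every $t\in\hat T$ has $q_t\ge1/n$, so $\sigma_t^2\le n/(2s)$. All the $F_t$ are therefore Lipschitz with constant

$$
\Lambda=\sum_j|a_j|\,\omega_j\,e^{\omega_j^2n/(4s)}\le n^{o(1)},
$$

where we used that $F$ is fixed and $n/s=o(\log n)$. The variance of $F_t(x_t+\sigma_tZ)$ is at most its mean squared distance from the constant $F_t(x_t)$, and hence at most $\Lambda^2\sigma_t^2$. By independence,

$$
\operatorname{Var}[\hat L]\le\Lambda^2\sum_t q_t^2\sigma_t^2=\frac{\Lambda^2}{2s}\le n^{-1+o(1)} .
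$$

An error above $\varepsilon$ requires $|\hat L-\mathbb E[\hat L]|>\varepsilon/2$, so Chebyshev's inequality completes the proof. ∎

### 2.3 Proof of Theorem 1

By Lemma 2, the competitive ratio is at least $\theta\rho+(1-\theta)\beta-o(1)$.

*Robustness.* If $L\le\tau$, then $d\le\hat n\frac{1-\beta}{1+\beta}$, which gives $\rho\ge\beta$. The ratio is then at least $\beta-o(1)$ whatever the value of $\theta$. If $L>\tau$, keeping Mimic requires $\hat L\le\tau-\varepsilon<L-\varepsilon$. Thus $\theta\le\delta'$, and the ratio is at least $(1-\delta')\beta-o(1)=\beta-o(1)$.

*Consistency and smoothness.* If $L\le\tau-2\varepsilon$, running Baseline requires $k>K$ or $\hat L>\tau-\varepsilon\ge L+\varepsilon$. Markov's inequality and (2) give $1-\theta\le s/K+\delta'=o(1)$. The ratio is therefore at least $\rho-o(1)$, and

$$
\rho\ \ge\ \frac{\hat n-d}{\hat n+d}\ =\ 1-\frac{2L}{2\hat n/n+L}\ \ge\ 1-\frac{2L}{2\alpha+L}. \qquad ∎
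$$

## 3 Conclusions

Up to a sampling cost of $s/n$, the competitive ratio of Test-and-Match+ is at least a weighted average of the guarantees of Mimic and Baseline. The test only determines the weights, and a fixed cosine polynomial suffices to carry it out. The $o(1)$ terms in Theorem 1 are at most $\delta'+s/K+s/n$.

Lemma 2 does not use the assumption $\hat n\ge\alpha n$. Its role is to keep the threshold $\tau$ bounded away from zero, so that an estimate of constant accuracy is useful. We do not address the question, raised in [2], of predicted matchings of sublinear size.
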